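# Simultaneous Calibration and Optimality of Order-Preserving Surrogate Losses in Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** A ranker is usually trained once and then evaluated with several measures, such as the Normalized Discounted Cumulative Gain (NDCG) at several cutoffs, or precision and recall. Each of these measures has a calibrated order-preserving loss, but the losses differ, and so do the optimal rankings. We ask within what factor of the optimum a single surrogate can serve all of them.

For every finite family of symmetric positional measures with a cutoff, and for long enough lists, we determine exactly the best factor that a convex scoring loss can achieve. It is the maximum cycle mean of an explicit matrix, and an order-preserving loss attains it. For the NDCG at cutoffs $1,\dots,K$, it equals $\sqrt{\Phi(K)}$, where $\Phi(K)\sim K/\log_2K$ is the sum of the discounts. With graded relevance, $h$ scores per item and arbitrary reranking of the $h$ shortlists, the best factor has order $\Phi(K)^{1/(2h)}$ for fixed $h$. Without any restriction on the ranker, it is $(1+o(1))\log_2\log_2K$. Both rates are attained by merging the rankings of order-preserving losses, with surrogate regret bounds.

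**Keywords** Learning to rank; calibration; simultaneous approximation; surrogate regret bounds

## 1 Introduction

Most learning-to-rank algorithms minimize a convex loss of a vector of scores, and predict by sorting these scores. The theory of calibration says when this procedure maximizes a given performance measure. In practice, however, there is rarely a single measure. The same search engine is evaluated by NDCG@1, NDCG@3 and NDCG@10, and the same multilabel classifier by precision and recall.

Calauzènes, Usunier and Gallinari [4] gathered these measures in the class of *generalized positional performance measures* (GPPMs). A GPPM has two ingredients: a utility, which turns the supervision into a value for each item, and a discount, which weights the ranks. They showed that a loss which preserves the order of the expected utilities is calibrated for every discount at once. This might suggest that one loss suffices for all the cutoffs of the NDCG. But the cutoff also enters the normalization, and hence the utility.

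The effect can be large. Let $\Phi(K)$ be the sum of the first $K$ logarithmic discounts. Suppose that either one particular item is relevant, or $K$ other items are, with odds slightly better than $1:\Phi(K)$ for the first event. A loss calibrated for NDCG@$K$ puts the isolated item first, and loses a factor close to $\Phi(K)$ in NDCG@1.

In this paper, we ask how well one surrogate can serve a whole family of GPPMs. We associate to the family a number $\lambda$, its *conflict index*, and construct a utility whose order-preserving losses come within a factor $\lambda$ of the optimum of every member. Our main result is that no convex scoring loss achieves a smaller factor on long lists. The lower bound assumes no symmetry, smoothness or template structure of the loss, and does not require minimizers to exist. It was known that convex losses are no more powerful than regression for the exact calibration of one measure [2]. We show that the two classes also have the same optimal constant when several measures conflict.

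We then ask how much of this factor is due to the conflict itself, and how much to the use of one convex score per item. For the NDCG at cutoffs $1,\dots,K$, the conflict index is $\sqrt{\Phi(K)}$, whereas a well-chosen ranking loses only about $\log_2\log_2K$. We prove that this last rate is optimal, and we determine the intermediate rates obtained with a fixed number of scores per item.

Section 2 sets up the framework. Section 3 constructs the order-preserving loss, and Section 4 proves its optimality. Section 5 deals with several scores per item. Related work is discussed in Section 6.

## 2 Families of Performance Measures and Surrogate Losses

*Notation* The items are $1,\dots,n$. For a permutation $\sigma\in\mathfrak S_n$, $\sigma(l)$ is the item at rank $l$. For $\mathbf s\in\mathbb R^n$, $\operatorname{arg\,sort}(\mathbf s)$ is the set of permutations that list the items by non-increasing score. Inequalities and maxima between vectors are componentwise. Logarithms are in base 2.

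### 2.1 Definitions and Examples

*Positional Measures* Fix integers $p\ge1$ and $1\le m\le n$. The supervision space $\mathcal Y$ consists of the vectors of grades $\mathbf y\in\{0,\dots,p\}^n$ with at least one and at most $m$ nonzero components. A *utility* is a map $\mathbf u:\mathcal Y\to\mathbb R_+^n$. A *discount* is a non-negative, non-increasing function $\phi$ of the rank, with $\phi(1)>0$. The $(\mathbf u,\phi)$-GPPM is

$$r(\mathbf y,\sigma)=\sum_{l}\phi(l)\,u_{\sigma(l)}(\mathbf y).$$

The definition in [4] also allows an additive term that depends on $\mathbf y$. We set it to zero because our guarantees are multiplicative.

For a distribution $\triangle$ on $\mathcal Y$, let $\mathbf U(\triangle)$ be the expectation of $\mathbf u$. The inner performance and its optimum are

$$R_r(\triangle,\sigma)=\sum_l\phi(l)\,U_{\sigma(l)}(\triangle),\qquad \overline R_r(\triangle)=\max_\sigma R_r(\triangle,\sigma).$$

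We also write $R_{\mathbf u,\phi}$ for $R_r$. Every $\sigma\in\operatorname{arg\,sort}(\mathbf U(\triangle))$ attains the maximum. For a score vector, $R_r(\triangle,\mathbf s)$ is the average of $R_r(\triangle,\sigma)$ over $\operatorname{arg\,sort}(\mathbf s)$.

*Regular Families* If $y_i>0$, the *type* of item $i$ in $\mathbf y$ is the pair $\tau=(y_i,M)$, where $M$ is the multiset of nonzero grades of $\mathbf y$. The set of types is finite and depends only on $p$ and $m$.

**Definition 2.1 (Regular Family)** *A finite family $\mathcal F$ of GPPMs, with utilities $\mathbf u^r$ and discounts $\phi_r$, is regular with cutoff $K\le n$ if, for every $r\in\mathcal F$:*

1. *$\phi_r(l)=0$ for $l>K$;*
2. *$u_i^r(\mathbf y)=0$ if $y_i=0$, and otherwise $u_i^r(\mathbf y)=a_r(\tau)>0$ depends only on the type $\tau$ of $i$ in $\mathbf y$.*

The numbers $a_r(\tau)$ and $\phi_r(1),\dots,\phi_r(K)$ define the family for all $n\ge\max(m,K)$. They are kept fixed when we let $n$ grow.

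Precision and recall at rank $k$ are of this form, with $p=1$ and utilities $\mathbf y$ and $\mathbf y/\|\mathbf y\|_1$. So are the truncated DCG and NDCG. For these, let

$$\omega(l)=\frac1{\log(1+l)},\qquad \omega_k(l)=\omega(l)\mathbf 1_{\{l\le k\}},\qquad \Phi(k)=\sum_{l=1}^k\omega(l).$$

The DCG@$k$ has discount $\omega_k$, and its utilities are the *gains* $2^{y_i}-1$. Let $Z_k(\mathbf y)$ be its maximum over rankings. The NDCG@$k$ has discount $\omega_k$ and utility

$$u^k_i(\mathbf y)=\frac{2^{y_i}-1}{Z_k(\mathbf y)}.$$

We write $R_k$ for its inner performance, and $\mathcal N_K$ for the family NDCG@1, …, NDCG@$K$. Whenever the NDCG is involved, we assume $m\ge K$.

### 2.2 Calibration within a Factor

A *scoring loss* is a function $\ell:\mathcal Y\times\mathbb R^n\to\mathbb R_+$. It is *convex* if each $\ell(\mathbf y,\cdot)$ is convex. Its inner risk is $L(\triangle,\mathbf s)=\mathbb E_{\mathbf y\sim\triangle}\,\ell(\mathbf y,\mathbf s)$, with infimum $\underline L(\triangle)$ over $\mathbf s$.

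**Definition 2.2 (Simultaneous Calibration)** *Let $\rho\ge1$. The loss $\ell$ is $(\mathcal F,\rho)$-calibrated if for every $\triangle$ there is $\delta>0$ such that*

$$L(\triangle,\mathbf s)-\underline L(\triangle)<\delta\ \Longrightarrow\ \forall r\in\mathcal F,\quad R_r(\triangle,\mathbf s)\ge\overline R_r(\triangle)/\rho .$$

Since $R_r(\triangle,\cdot)$ takes finitely many values, the case $\rho=1$ is the usual calibration with respect to each member of $\mathcal F$.

Following [4, Definition 3.1], $\ell$ is *order-preserving* with respect to $\mathbf u$ if for every $\triangle$ there is $\delta>0$ such that $L(\triangle,\mathbf s)-\underline L(\triangle)<\delta$ implies $\operatorname{arg\,sort}(\mathbf s)\subseteq\operatorname{arg\,sort}(\mathbf U(\triangle))$. The squared loss $\|\mathbf u(\mathbf y)-\mathbf s\|_2^2$ is a convex example.

We recall the standard regret bound for the squared loss (see [5, 4]). For every $\sigma\in\operatorname{arg\,sort}(\mathbf s)$,

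$$\overline R_{\mathbf u,\phi}(\triangle)-R_{\mathbf u,\phi}(\triangle,\sigma)\le\sqrt2\,\|\phi\|_2\sqrt{L(\triangle,\mathbf s)-\underline L(\triangle)}.\tag{1}$$

Indeed, let $\mathbf w$ and $\mathbf w^*$ be the vectors of discounts that the items receive under $\sigma$ and under an optimal ranking. The left-hand side is $\langle\mathbf U,\mathbf w^*-\mathbf w\rangle\le\langle\mathbf U-\mathbf s,\mathbf w^*-\mathbf w\rangle$. Moreover, $\|\mathbf w^*-\mathbf w\|_2\le\sqrt2\|\phi\|_2$ and $L-\underline L=\|\mathbf U-\mathbf s\|_2^2$.

For a distribution $P$ of pairs $(x,\mathbf y)$ and a scoring function $\mathbf f$, the symbols $\mathcal R_r(P,\mathbf f)$, $\overline{\mathcal R}_r(P)$, $\mathcal L(P,\mathbf f)$ and $\underline{\mathcal L}(P)$ denote the expectations over $x$ of the inner quantities at $\triangle=P(\cdot|x)$ and $\mathbf s=\mathbf f(x)$.

## 3 Simultaneous Calibration of Order-Preserving Losses

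An order-preserving loss handles all discounts, so only the utilities have to be reconciled. In this section, we find a utility that is close, up to scaling, to all those of the family.

### 3.1 The Conflict Index

**Definition 3.1 (Conflict Index)** *For a regular family $\mathcal F$ and $r,r'\in\mathcal F$, let*

$$D(r,r')=\max_\tau\frac{a_r(\tau)}{a_{r'}(\tau)}.$$

*The conflict index of $\mathcal F$ is*

$$\lambda(\mathcal F)=\max\ \big(D(r_1,r_2)\,D(r_2,r_3)\cdots D(r_q,r_1)\big)^{1/q},$$

*where the maximum is over $q\ge1$ and distinct $r_1,\dots,r_q\in\mathcal F$.*

Thus $\lambda(\mathcal F)\ge1$ is the eigenvalue of $D$ in the max-times algebra [6]. It can be computed from $D$ in $O(|\mathcal F|^3)$ operations [12]. It involves the discounts only through the utilities, and it does not change when a utility is rescaled.

**Lemma 3.2** *Suppose that $z\mathbf u\le\mathbf u'\le\beta z\mathbf u$ for some $z>0$ and $\beta\ge1$. Then, for every discount $\phi$, every $\alpha\ge1$, and all $\triangle$ and $\sigma$,*

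$$\frac{\overline R_{\mathbf u,\phi}(\triangle)}{\alpha\beta}-R_{\mathbf u,\phi}(\triangle,\sigma)\le\frac1{\beta z}\left(\frac{\overline R_{\mathbf u',\phi}(\triangle)}{\alpha}-R_{\mathbf u',\phi}(\triangle,\sigma)\right).$$

*Proof* We have $\overline R_{\mathbf u,\phi}\le\overline R_{\mathbf u',\phi}/z$ and $R_{\mathbf u,\phi}\ge R_{\mathbf u',\phi}/(\beta z)$. □

**Theorem 3.3** *Let $\mathcal F$ be a regular family and $\lambda=\lambda(\mathcal F)$. There are numbers $z_r>0$ such that*

$$z_{r'}D(r',r)\le\lambda z_r\qquad\text{for all } r,r'\in\mathcal F.\tag{2}$$

*For any such numbers, let $\mathbf u^*=\max_{r\in\mathcal F}z_r\mathbf u^r$. Then every loss that is order-preserving with respect to $\mathbf u^*$ is $(\mathcal F,\lambda)$-calibrated. For the squared loss, and for all $P$, $\mathbf f$ and $r\in\mathcal F$,*

$$\frac{\overline{\mathcal R}_r(P)}{\lambda}-\mathcal R_r(P,\mathbf f)\le\frac{\sqrt2\,\|\phi_r\|_2}{\lambda z_r}\sqrt{\mathcal L(P,\mathbf f)-\underline{\mathcal L}(P)}.$$

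*Proof* Give a sequence $r_0,\dots,r_j$ in $\mathcal F$ the weight $\prod_{t=1}^j\big(D(r_{t-1},r_t)/\lambda\big)$, which is 1 if $j=0$. Deleting a cycle from a sequence does not decrease its weight. So there is a largest weight $z_r$ among the sequences that end at $r$. Appending $r$ to a best sequence that ends at $r'$ proves (2).

By (2), $z_{r'}\mathbf u^{r'}\le z_{r'}D(r',r)\mathbf u^r\le\lambda z_r\mathbf u^r$. Hence

$$z_r\mathbf u^r\le\mathbf u^*\le\lambda z_r\mathbf u^r\qquad\text{for every } r\in\mathcal F.$$

Apply Lemma 3.2 with $\alpha=1$, $\beta=\lambda$ and $\phi=\phi_r$. Its right-hand side vanishes on $\operatorname{arg\,sort}(\mathbf U^*(\triangle))$, which proves calibration. The regret bound follows from the same inequality, from (1), and from Jensen's inequality. □

### 3.2 Common Families

**Proposition 3.4** *We have $\lambda(\mathcal N_K)=\sqrt{\Phi(K)}$, and (2) holds with $z_k=\sqrt{\Phi(k)}$.*

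*Proof* We identify NDCG@$k$ with $k$. The normalization $Z_k(\mathbf y)$ is non-decreasing in $k$, and is constant if a single item is relevant. The ratio $Z_k(\mathbf y)/\Phi(k)$ is a weighted average of the $k$ largest gains. It is therefore non-increasing in $k$, and it is constant for $k\le K$ if $K$ items are relevant, all with the same grade. Consequently,

$$D(k,k')=\max_{\mathbf y}\frac{Z_{k'}(\mathbf y)}{Z_k(\mathbf y)}=\max\left(1,\frac{\Phi(k')}{\Phi(k)}\right).\tag{3}$$

This gives

$$\frac{z_kD(k,k')}{z_{k'}}=\max\left(\frac{\Phi(k)}{\Phi(k')},\frac{\Phi(k')}{\Phi(k)}\right)^{1/2}\le\sqrt{\Phi(K)}.$$

Multiplying along a cycle shows that $\lambda\le\sqrt{\Phi(K)}$. The cycle through $1$ and $K$ attains this value. □

Table 1 lists further examples. For two measures, the geometric mean of the utilities satisfies the assumption of Lemma 3.2 with $\beta=\lambda$ for both, and can replace $\mathbf u^*$.

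**Table 1** Conflict indices and utilities that attain them. The last column gives a list length from which no convex scoring loss does better (Section 4).

| Family | $\lambda$ | Utility of item $i$ | $n_0$ |
|---|---|---|---|
| Two measures $r,r'$ | $\sqrt{D(r,r')D(r',r)}$ | $\sqrt{u_i^ru_i^{r'}}$ | see (6) |
| Prec@$K$ and Rec@$K$ | $\sqrt m$ | $y_i/\sqrt{\lVert\mathbf y\rVert_1}$ | $2K+m-1$ |
| DCG@$K$ and NDCG@$K$ | $\sqrt{(2^p-1)\Phi(K)}$ | $(2^{y_i}-1)/\sqrt{Z_K(\mathbf y)}$ | $3K-1$ |
| $\mathcal N_K$ | $\sqrt{\Phi(K)}$ | $\max_{k\le K}\sqrt{\Phi(k)}\,u_i^k(\mathbf y)$ | $3K-1$ |

*Remark 1 (Which Cutoff to Train for)* By (3) and Lemma 3.2, training with the utility $\mathbf u^j$ serves $\mathcal N_K$ within the factor $\max(\Phi(j),\Phi(K)/\Phi(j))$. For $K=10$, training for NDCG@10 gives about $4.54$, which is tight by the example of Section 1. Training for NDCG@3 gives about $2.1322$, while $\lambda(\mathcal N_{10})\approx2.1316$.

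*Remark 2* Pairs of measures do not determine the index by their own indices. Take three types, and three measures whose values $a_r$ are $(1,2,4)$, $(4,1,2)$ and $(2,4,1)$. Each pair has index $2\sqrt2$, but the family has index $4$.

## 4 Optimality among Convex Scoring Losses

One might hope to improve on Theorem 3.3 with a loss that shares the top ranks among items suited to different measures. We now show that a convex loss cannot do so reliably.

We split the items into blocks, each suited to one measure, and let an adversary put the relevant items of each block where the scores are lowest. The top ranks then contain useful items from one block only. Since the scores depend on the distribution in turn, we need a fixed point.

Kakutani's theorem [11] states that a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex. The next lemma adapts it to losses whose infimum may not be attained.

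**Lemma 4.1** *Let $\ell:\mathcal Y\times\mathbb R^d\to\mathbb R_+$ be convex in its second argument. Let $X$ be a nonempty polytope, and let $\xi\mapsto\triangle_\xi$ be a continuous map from $X$ to the distributions on $\mathcal Y$. Let $H:X\times\mathbb R^d\to\mathbb R$ be continuous, and linear in its first argument. Then there are points $\xi^j\to\xi$ in $X$ and vectors $\mathbf s^j\in\mathbb R^d$ such that:*

1. *$\xi^j$ minimizes $H(\cdot,\mathbf s^j)$ over $X$;*
2. *$L(\triangle_\xi,\mathbf s^j)\to\underline L(\triangle_\xi)$.*

*Proof* Finite convex functions are continuous, so $L(\triangle_\xi,\mathbf s)$ is jointly continuous. On $X\times[-j,j]^d$, the correspondence

$$(\xi,\mathbf s)\mapsto\operatorname*{arg\,min}_{X}H(\cdot,\mathbf s)\ \times\ \operatorname*{arg\,min}_{[-j,j]^d}L(\triangle_\xi,\cdot)$$

has a closed graph and nonempty convex values. Let $(\xi^j,\mathbf s^j)$ be a fixed point, and pass to a subsequence along which $\xi^j\to\xi$.

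Since $\mathcal Y$ is finite, there are numbers $\eta_j\to1$ such that $\triangle_\xi\le\eta_j\triangle_{\xi^j}$ for large $j$. Fix $\mathbf s\in\mathbb R^d$. As $\ell\ge0$, for large $j$ we have

$$L(\triangle_\xi,\mathbf s^j)\le\eta_jL(\triangle_{\xi^j},\mathbf s^j)\le\eta_jL(\triangle_{\xi^j},\mathbf s).$$

The last term tends to $L(\triangle_\xi,\mathbf s)$. Since $\mathbf s$ is arbitrary, the second claim follows. □

**Theorem 4.2** *Let $\mathcal F$ be a regular family. There is an integer $n_0$, depending only on $\mathcal F$, with the following property. For every $n\ge n_0$ and every convex scoring loss, there are a distribution $\triangle$, a measure $r\in\mathcal F$ and score vectors $\mathbf s^j$ such that*

$$L(\triangle,\mathbf s^j)\to\underline L(\triangle)\qquad\text{and}\qquad R_r(\triangle,\mathbf s^j)\le\frac{\overline R_r(\triangle)}{\lambda(\mathcal F)}\quad\text{for all } j.$$

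*Proof* Let $r_1,\dots,r_q$ be a cycle that attains $\lambda=\lambda(\mathcal F)$, with indices taken modulo $q$. Let $\tau_t=(e_t,M_t)$ be a type that attains $D(r_t,r_{t+1})$. Choose numbers $\gamma_t>0$ such that

$$\gamma_{t+1}\,a_{r_{t+1}}(\tau_{t+1})=\lambda\,\gamma_t\,a_{r_{t+1}}(\tau_t)\qquad\text{for all } t.\tag{4}$$

These equations are consistent around the cycle, because $\prod_ta_{r_t}(\tau_t)/a_{r_{t+1}}(\tau_t)=\lambda^q$.

*Step 1: the distributions.* Let $d_t$ be the multiplicity of the grade $e_t$ in $M_t$. Take disjoint blocks of items $G_1,\dots,G_q$ with $|G_t|=K+d_t-1$, and let $E$ be the set of the remaining items. Rescale the $\gamma_t$ by a common factor so that the numbers $w_t=\gamma_t|G_t|/d_t$ sum to 1.

For $S\subseteq G_t$ with $|S|=d_t$, let $Q_{t,S}$ be the law of the following supervision. The items of $S$ have grade $e_t$. The other grades of $M_t$ go to distinct, uniformly random items of $E$. All other items have grade 0.

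Let $X$ be the set of tuples $\xi=(\xi_1,\dots,\xi_q)$ in which $\xi_t$ is a probability distribution on the $d_t$-subsets of $G_t$. Define

$$\triangle_\xi=\sum_tw_t\sum_S\xi_t(S)\,Q_{t,S},\qquad x_i=\sum_{S\ni i}\xi_t(S)\quad\text{for } i\in G_t.$$

For every $r\in\mathcal F$, the expected utilities under $\triangle_\xi$ satisfy

$$U_i^r=w_t\,x_i\,a_r(\tau_t)\quad(i\in G_t),\qquad\qquad\frac1{|G_t|}\sum_{i\in G_t}U_i^r=\gamma_t\,a_r(\tau_t).\tag{5}$$

An item of $E$ is relevant with probability at most $m/|E|$. We take $n_0$ large enough that $|E|\ge m$ and

$$\frac m{|E|}\max_\tau a_r(\tau)\le\min_t\gamma_t\,a_r(\tau_t)\qquad\text{for all } r\in\mathcal F.\tag{6}$$

Then no item of $E$ has an expected utility above the mean of any block. If each $M_t$ contains only the grade $e_t$, the items of $E$ are never relevant, and $n_0=\sum_t|G_t|$ suffices. This gives the values in Table 1.

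*Step 2: a ranking that serves one block.* Let $H(\xi,\mathbf s)=\sum_t\sum_{i\in G_t}x_is_i$. We claim that if $\xi$ minimizes $H(\cdot,\mathbf s)$, there are $\sigma\in\operatorname{arg\,sort}(\mathbf s)$ and $r\in\mathcal F$ such that

$$R_r(\triangle_\xi,\sigma)\le\overline R_r(\triangle_\xi)/\lambda.\tag{7}$$

Let $\theta_t$ be the $d_t$-th smallest score in $G_t$, which is also the $K$-th largest. Every set in the support of $\xi_t$ consists of $d_t$ lowest-scored items of $G_t$. Therefore, for $i,i'\in G_t$,

$$x_i>0\ \Rightarrow\ s_i\le\theta_t,\qquad\qquad s_i>s_{i'}\ \Rightarrow\ x_i\le x_{i'}.\tag{8}$$

Fix $t$ with $\theta_t$ maximal. Let $\sigma$ sort the scores, breaking ties first in favor of $G_t$, and then, inside $G_t$, in favor of smaller $x_i$. Put $r=r_{t+1}$ and $\mu=\gamma_ta_r(\tau_t)$.

At least $K$ items of $G_t$ have a score of at least $\theta_t$. By (8), they all precede every item $i$ of another block with $x_i>0$. So the top $K$ ranks contain only items of $G_t$, items of $E$, and items of zero expected utility.

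The last two kinds have $U_i^r\le\mu$. By (5) and (8), the items of $G_t$ appear in non-decreasing order of $U_i^r$, so every initial segment of them has mean at most $\mu$. It follows that $\sum_{l'\le l}U^r_{\sigma(l')}\le l\mu$ for every $l\le K$. Summation by parts gives

$$R_r(\triangle_\xi,\sigma)=\sum_{l\le K}\big(\phi_r(l)-\phi_r(l+1)\big)\sum_{l'\le l}U^r_{\sigma(l')}\le\mu\sum_{l\le K}\phi_r(l).$$

Now consider a ranking that starts with the block $G_{t+1}$ in uniformly random order. This block has at least $K$ items, and by (4) and (5) their mean expected utility is $\lambda\mu$. Hence $\overline R_r(\triangle_\xi)\ge\lambda\mu\sum_{l\le K}\phi_r(l)$, which proves (7).

*Step 3: passing to the limit.* Take $\xi^j\to\xi$ and $\mathbf s^j$ from Lemma 4.1, and apply Step 2 to each pair $(\xi^j,\mathbf s^j)$. Along a subsequence, $\sigma$ and $r$ do not depend on $j$. By continuity, (7) then holds for $\triangle=\triangle_\xi$.

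Finally, replace $s_i^j$ by $s_i^j-\varepsilon_j\sigma^{-1}(i)$, with $\varepsilon_j>0$ small enough that $L(\triangle,\mathbf s^j)$ changes by at most $1/j$. The new sequence is still minimizing, and $\operatorname{arg\,sort}(\mathbf s^j)=\{\sigma\}$. □

Since $\overline R_r(\triangle)>0$ for every $\triangle$, Theorems 3.3 and 4.2 together give our main result.

**Corollary 4.3** *Let $\mathcal F$ be a regular family, $n\ge n_0$ and $\rho\ge1$. The following statements are equivalent:*

1. *some convex scoring loss is $(\mathcal F,\rho)$-calibrated;*
2. *for some utility, every order-preserving loss is $(\mathcal F,\rho)$-calibrated;*
3. *$\rho\ge\lambda(\mathcal F)$.*

*In particular, for $n\ge3K-1$, the best factor of a convex scoring loss for $\mathcal N_K$ is exactly $\sqrt{\Phi(K)}$, whatever the number of grades.*

*Remark 3* Take $m=n$ and consider the NDCG at all $n$ cutoffs. The upper bound with $K=n$ and the lower bound with $K=\lfloor n/3\rfloor$ show that the best convex scoring loss loses a factor $\Theta(\sqrt{n/\log n})$.

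*Remark 4* Like calibration itself, Theorem 4.2 concerns minimizing sequences. It says nothing about a procedure that finds an exact minimizer and then randomizes over exact ties.

## 5 Several Scores per Item

We now allow the surrogate to learn several rankings and to combine them. We focus on the family $\mathcal N_K$.

### 5.1 Bounds for the NDCG at All Cutoffs

**Definition 5.1 (List Method)** *An $h$-list method consists of a loss $\ell:\mathcal Y\times(\mathbb R^n)^h\to\mathbb R_+$, jointly convex in the $h$ score vectors, and a decoder $(\mathbb R^n)^h\to\mathfrak S_n$. It has depth $N\ge K$ if, whenever no score vector has ties, each of the top $K$ items of the output is among the top $N$ items of at least one score vector.*

Definition 2.2 applies to these methods, with the decoder in place of sorting. They model a system in which $h$ retrieval stages each return a shortlist, and an arbitrary procedure reranks the union of the shortlists.

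**Theorem 5.2** *Let $1\le h\le\log\Phi(K)$.*

1. *There is an $h$-list method of depth $K$ that is $(\mathcal N_K,\rho)$-calibrated with $\rho=10h\,\Phi(K)^{1/(2h)}$.*
2. *Suppose that $p\ge\log K$, and that $n$ is large enough in terms of $K$, $h$ and $N$. Then every $(\mathcal N_K,\rho)$-calibrated $h$-list method of depth $N$ has $\rho\ge\Phi(K)^{1/(2h)}/17$.*

As $h$ grows, the factor eventually meets a limit that no ranker can pass. Let $\rho^\star_K$ be the least $\rho$ such that every $\triangle$ admits a permutation $\sigma$ with $R_k(\triangle,\sigma)\ge\overline R_k(\triangle)/\rho$ for all $k\le K$.

**Theorem 5.3** *Let $T=\log\log K$. As $K\to\infty$, the following hold with absolute implied constants.*

1. *There is a method of depth $K$ with $O(T\log K)$ lists that is $(\mathcal N_K,\rho)$-calibrated with $\rho=T+\log T+O(1)$.*
2. *If $p\ge\log K$ and $n\ge2K^3$, then $\rho_K^\star\ge T-O(\log\log T)$.*

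*Under the assumptions of the second claim, we thus have $\rho^\star_K=(1+o(1))\log\log K$.*

In both upper bounds, the loss is a sum of order-preserving losses for the NDCG at suitable cutoffs. If these are squared losses, then for all $P$, $\mathbf f$ and $k\le K$,

$$\frac{\overline{\mathcal R}_k(P)}\rho-\mathcal R_k(P,\mathbf f)\le\sqrt2\,\|\omega_k\|_2\sqrt{\mathcal L(P,\mathbf f)-\underline{\mathcal L}(P)}.\tag{9}$$

The upper bounds and (9) are proved next. The lower bounds are proved in Appendix A.

### 5.2 Merging Rankings

A *schedule* assigns each positive integer to one of the lists $1,\dots,h$. The integers assigned to a list are its *turns*. The *merge* of rankings $\pi_1,\dots,\pi_h$ fills the ranks in order, and at a turn of list $c$ it takes the first item of $\pi_c$ that is not yet placed. Sorting each score vector, with any rule for ties, and then merging gives a decoder of depth $K$.

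Merging delays the items of a list, which amounts to changing its discount. An order-preserving loss is insensitive to such a change.

**Lemma 5.4** *Let $k\le K$, $b\ge1$ and $v\ge1$. Suppose that the first $b$ turns $t_1<\dots<t_b$ of list $c$ satisfy $t_l\le\min(k,vl)$. Put*

$$\alpha=\max\left(\log(1+v),\ \frac{5k}{2b}\right).$$

*Let $\psi(l)=\omega(t_l)$ for $l\le b$, and $\psi(l)=0$ for $l>b$. Then $\psi$ is a discount with $\psi\le\omega_k$, and for every utility $\mathbf u$ and every $\triangle$, the merge $\sigma$ satisfies*

$$\frac{\overline R_{\mathbf u,\omega_k}(\triangle)}\alpha-R_{\mathbf u,\omega_k}(\triangle,\sigma)\le\overline R_{\mathbf u,\psi}(\triangle)-R_{\mathbf u,\psi}(\triangle,\pi_c).$$

*Proof* The claims on $\psi$ follow from $l\le t_l\le k$. By induction, the first $l$ items of $\pi_c$ have all been placed once rank $t_l$ is filled. Hence $R_{\mathbf u,\omega_k}(\triangle,\sigma)\ge R_{\mathbf u,\psi}(\triangle,\pi_c)$.

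It remains to show that $\overline R_{\mathbf u,\psi}\ge\overline R_{\mathbf u,\omega_k}/\alpha$. Both optima are attained by sorting $\mathbf U(\triangle)$. By summation by parts, it is enough to prove that

$$\sum_{l'\le l}\psi(l')\ge\frac{\Phi(\min(l,k))}{\alpha}\qquad\text{for all } l.\tag{10}$$

For any real $v\ge1$, the convex function $x\mapsto(1+x)^{\log(1+v)}$ agrees with $1+vx$ at $x=0$ and $x=1$. It therefore dominates $1+vx$ for $x\ge1$. Taking logarithms,

$$\omega(vx)\ge\frac{\omega(x)}{\log(1+v)}\qquad\text{for } v,x\ge1.\tag{11}$$

This proves (10) for $l\le b$. Applied with $k/l$ in place of $v$, it also gives $\omega(l)\le\omega(k)\big(1+\log(k/l)\big)$ for $l\le k$. Summing over $l$,

$$\Phi(k)\le\omega(k)\left(k+\log\frac{k^k}{k!}\right)\le(1+\log e)\,k\,\omega(k)\le\tfrac52\,k\,\omega(k).$$

For $l>b$, the left-hand side of (10) is at least $b\,\omega(k)\ge\frac{2b}{5k}\Phi(k)$. □

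Let list $c$ be learned with a convex order-preserving loss for $\mathbf u^{k_c}$, where $k_c\le K$, and let $\ell$ be the sum of these losses. By (3), Lemma 3.2 applies to $\mathbf u=\mathbf u^k$ and $\mathbf u'=\mathbf u^{k_c}$, with

$$\beta=\max\left(\frac{\Phi(k)}{\Phi(k_c)},\frac{\Phi(k_c)}{\Phi(k)}\right),\qquad\beta z=D(k_c,k)\ge1.$$

Combining it with Lemma 5.4 gives

$$\frac{\overline R_k(\triangle)}{\alpha\beta}-R_k(\triangle,\sigma)\le\overline R_{\mathbf u^{k_c},\psi}(\triangle)-R_{\mathbf u^{k_c},\psi}(\triangle,\pi_c).\tag{12}$$

The right-hand side vanishes when the surrogate regret is small enough. For squared losses, it is bounded by (1). So calibration within the factor $\rho$, and (9), both follow once every cutoff $k$ has a list with $\alpha\beta\le\rho$.

*Proof of Theorem 5.2, claim 1* Let $B=\Phi(K)^{1/(2h)}$, so that $B^2\ge2$. Let $k_c$ be the least integer with $\Phi(k_c)\ge B^{2c-1}$. Then $k_c\le K$ and $\Phi(k_c)\le2B^{2c-1}$. Give list $c$ the turns $c,\ c+h,\ c+2h,\dots$

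For $k\le K$, choose $c\le h$ with $B^{2c-2}\le\Phi(k)\le B^{2c}$. Then $\beta\le2B$. Since $k\ge\Phi(k)\ge2^{c-1}\ge c$, the number $b$ of turns of list $c$ up to rank $k$ is at least 1. Moreover, $k<c+bh\le2bh$. Lemma 5.4 applies with $v=h$ and gives $\alpha\le5h$. □

*Proof of Theorem 5.3, claim 1* Let $0<\varepsilon\le1$. Put $k_1=1$, and let $k_{c+1}$ be the least odd integer greater than $(1+\varepsilon)k_c$. Let $h$ be the number of these cutoffs that are at most $K$. Then $h\le1+(\log K)/\varepsilon$.

Assign the even ranks to the $h$ lists cyclically. Assign the odd ranks in $(k_{c-1},k_c]$ to list $c$, with $k_0=-1$, and assign the later odd ranks arbitrarily.

Let $k\le K$, and choose $c$ with $k_c\le k<k_{c+1}$. Then

$$\beta=\frac{\Phi(k)}{\Phi(k_c)}\le\frac k{k_c}\le1+\varepsilon+\frac1{k_c}\le3.$$

List $c$ has $b=(k_c-k_{c-1})/2$ odd turns up to rank $k_c$, and $b\ge\varepsilon k_c/4\ge\varepsilon k/12$. Counting also its even turns, its $l$-th turn is at most $\min(k_c,2hl)$ for $l\le b$. So Lemma 5.4 applies with $v=\min(k_c,2h)$. Since $\log(1+v)\le k_c$, we obtain

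$$\alpha\beta\le\max\left((1+\varepsilon)\log(1+2h)+1,\ \frac{90}\varepsilon\right).$$

For large $K$, take $\varepsilon=90/T$. Then $h=O(T\log K)$, and the bound is at most $T+\log T+O(1)$. □

*Remark 5 (Binary Relevance)* The lower bounds of this section need graded relevance. If $p=1$, then $\mathbf u^k=\max(\mathbf u',\mathbf u'')$, with $\mathbf u'=\mathbf y/\Phi(k)$ and $\mathbf u''=\mathbf y/\Phi(\|\mathbf y\|_1)$. The optimal rankings for $\mathbf u'$ and $\mathbf u''$ do not depend on $k$. Merge them alternately, starting with the first. The result $\sigma$ is optimal for $k=1$. For $k\ge2$, Lemma 5.4 applies to both lists with $v=2$ and $b=\lfloor k/2\rfloor$, so that

$$\overline R_k\le\overline R_{\mathbf u',\omega_k}+\overline R_{\mathbf u'',\omega_k}\le\tfrac{15}2\big(R_{\mathbf u',\omega_k}(\sigma)+R_{\mathbf u'',\omega_k}(\sigma)\big)\le15\,R_k(\sigma).$$

With binary relevance, two scores per item thus give a constant factor, while one score gives exactly $\sqrt{\Phi(K)}$.

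## 6 Discussion and Related Work

*Convex Losses and Expected Utilities* Calibration for the DCG goes back to [5], and the role of the normalization in the NDCG was identified in [16]. Order-preserving losses for ranking were developed in [1, 4]. For the Average Precision and the Expected Reciprocal Rank, [3] ruled out calibrated convex scoring losses altogether.

The closest result to ours is due to Calauzènes and Usunier [2]. For a single ranking measure, they showed that if convex risk minimization can be consistent, then so can the regression of a suitable utility. They also showed that optimal scoring functions can be forced to be discontinuous otherwise. The idea that the obstruction is topological comes from their work. Corollary 4.3 gives, for families of positional measures, an equivalence of the same kind at every approximation factor, and locates the threshold.

Inconsistent surrogates have also been studied quantitatively in [18], through the calibration function of a quadratic loss. Our lower bounds apply to all convex losses at once.

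*Several Measures* Menon et al. [13] showed that common multilabel reductions target either precision or recall, and that one cannot in general be optimal for both. Table 1 gives the exact price of this conflict for convex scoring losses. Pu et al. [14] study the transfer of regret between measures, in a model where the ranking measures are maximized by sorting the same relevance probabilities. The conflict between utilities does not arise there.

Devanur and Gopi [7] balance two given positional objectives by choosing a linear combination separately for each instance. Singh et al. [17] show that scoring can be suboptimal for trade-offs between utility and fairness. These works do not concern the calibration of surrogate losses.

*Simultaneous Approximation* Finding one solution, or a few, that are good for many norms is a classical problem [9, 10]. Square-root gaps between extreme norms are familiar there, and our geometric grid of cutoffs is borrowed from this literature. Letting lists take turns to pick their best remaining item is standard in search evaluation [15]. The existence of the scaling (2) is a basic fact of max-algebra [6]. After taking logarithms, it is closely related to the uniform approximation of a function of two variables by a sum of functions of one variable [8]. What is new here is that the resulting constant binds every convex scoring loss, together with the matching rates of Section 5.

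## 7 Conclusion

For a regular family of positional measures and long lists, an order-preserving loss gives the best simultaneous guarantee among all convex scoring losses. A better guarantee requires a different prediction scheme, and merging several order-preserving losses is asymptotically optimal for the cutoffs of the NDCG.

These are worst-case results, and the constants of Section 5 are too large to predict a gain at small cutoffs. Several questions remain open. The bounds of Theorem 5.2 differ by a factor of order $h$. We do not know the optimal factor for lists shorter than $n_0$, or for measures without a cutoff, such as the Area Under the ROC Curve.

## References

1. Buffoni, D., Calauzènes, C., Gallinari, P., Usunier, N.: Learning scoring functions with order-preserving losses and standardized supervision. *In: Proceedings of the International Conference on Machine Learning*, pp. 825–832 (2011)
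2. Calauzènes, C., Usunier, N.: On ranking via sorting by estimated expected utility. *In: Advances in Neural Information Processing Systems* (2020)
3. Calauzènes, C., Usunier, N., Gallinari, P.: On the (non-)existence of convex, calibrated surrogate losses for ranking. *In: Advances in Neural Information Processing Systems* (2012)
4. Calauzènes, C., Usunier, N., Gallinari, P.: Calibration and regret bounds for order-preserving surrogate losses in learning to rank. *Machine Learning* **93**, 227–260 (2013)
5. Cossock, D., Zhang, T.: Statistical analysis of Bayes optimal subset ranking. *IEEE Transactions on Information Theory* **54**(11), 5140–5154 (2008)
6. Cuninghame-Green, R.A.: *Minimax Algebra.* Springer (1979)
7. Devanur, N.R., Gopi, S.: Ranking with multiple objectives. arXiv:2410.12139 (2024)
8. Diliberto, S.P., Straus, E.G.: On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific Journal of Mathematics* **1**, 195–210 (1951)
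9. Goel, A., Meyerson, A.: Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* **44**, 301–323 (2006)
10. Gupta, S., Moondra, J., Singh, M.: Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230 (2023)
11. Kakutani, S.: A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal* **8**, 457–459 (1941)
12. Karp, R.M.: A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics* **23**, 309–311 (1978)
13. Menon, A.K., Rawat, A.S., Reddi, S., Kumar, S.: Multilabel reductions: what is my loss optimising? *In: Advances in Neural Information Processing Systems* (2019)
14. Pu, Y., Lian, D., Chen, E.: Beyond surrogates: a quantitative analysis for inter-metric relationships. arXiv:2603.07671 (2026)
15. Radlinski, F., Kurup, M., Joachims, T.: How does clickthrough data reflect retrieval quality? *In: Proceedings of the ACM Conference on Information and Knowledge Management* (2008)
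16. Ravikumar, P., Tewari, A., Yang, E.: On NDCG consistency of listwise ranking methods. *In: Proceedings of the International Conference on Artificial Intelligence and Statistics*, pp. 618–626 (2011)
17. Singh, S., Kash, I.A., Ohannessian, M.I.: Scoring is not enough: addressing gaps in utility-fairness trade-offs for ranking. arXiv:2606.26369 (2026)
18. Struminsky, K., Lacoste-Julien, S., Osokin, A.: Quantifying learning guarantees for convex but inconsistent surrogates. *In: Advances in Neural Information Processing Systems* (2018)

## A Proofs

### A.1 Supervisions Suited to One Cutoff

Both lower bounds of Section 5 use the following construction. Let $A\ge2$ be a power of two, and let $q\ge1$ satisfy $2A^{2q}\le\Phi(K)$. For $t=0,\dots,q$, put $g_t=2A^{2t}-1$. This is the gain of the integer grade $\log(2A^{2t})$, which is at most $\log K\le p$. Note that $g_0=1$ and $g_{t+1}\ge A^2g_t$.

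Let $E$ be a set of at least $K$ items. For $i\notin E$, let $Q_{t,i}$ be the law of the following supervision. Item $i$ has gain $g_t$, a uniformly random set of $K-1$ items of $E$ has gain 1, and all other items are irrelevant. Under $Q_{t,i}$, we have $Z_k=g_t+\Phi(k)-1$ for $k\le K$.

We will weight $Q_{t,i}$ in proportion to $g_t^{-1/2}$. The weighted utility of item $i$ is then

$$W_t(k)=g_t^{-1/2}\,u_i^k=\frac{\sqrt{g_t}}{g_t+\Phi(k)-1}.$$

Under any mixture of the laws $Q_{t,i}$, an item of $E$ has expected utility at most $K/|E|$ at every cutoff.

**Lemma A.1** *For each $t$ there is a cutoff $\kappa_t\le K$ such that*

$$W_t(\kappa_t)\ge\frac1{3\sqrt{g_t}}\qquad\text{and}\qquad W_{t'}(\kappa_t)\le3A^{-|t-t'|}\,W_t(\kappa_t)\quad\text{for } t'\ne t.$$

*Proof* Let $\kappa_t$ be the least $k$ with $\Phi(k)-1\ge g_t$. It is at most $K$, because $g_t\le\Phi(K)-1$. The increments of $\Phi$ are at most 1, so $g_t\le\Phi(\kappa_t)-1\le2g_t$. This gives the first inequality.

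For $t'<t$, we have $W_{t'}(\kappa_t)\le\sqrt{g_{t'}}/g_t$. For $t'>t$, we have $W_{t'}(\kappa_t)\le1/\sqrt{g_{t'}}$. Both bounds are at most $A^{-|t-t'|}/\sqrt{g_t}$, which gives the second inequality. □

### A.2 Proof of Theorem 5.2, Claim 2

*Proof* If $\Phi(K)<2\cdot4^h$, the claimed bound is less than 1 and there is nothing to prove. Otherwise, take $q=h$, and let $A$ be the largest power of two with $2A^{2h}\le\Phi(K)$. Then $A\ge2$ and $A>\Phi(K)^{1/(2h)}/(2\sqrt2)$.

Take disjoint blocks $G_0,\dots,G_h$ of $2hN$ items each, and let $E$ be the set of the remaining items. Let $X$ be the polytope of weights $x_i\in[0,1]$, indexed by the items of the blocks, that sum to $hN$ in each block. Define

$$\triangle_x=\gamma\sum_{t=0}^h\sum_{i\in G_t}x_i\,g_t^{-1/2}\,Q_{t,i}.$$

The normalizing constant $\gamma$ depends on neither $x$ nor $n$. For $i\in G_t$, we have $U_i^k=\gamma x_iW_t(k)$. We take $n$ large enough that $|E|\ge K$ and $K/|E|\le3\gamma W_t(\kappa_t)/A$ for all $t$.

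For score vectors $\mathbf s=(\mathbf s^1,\dots,\mathbf s^h)$, let $\theta_t^c$ be the $N$-th largest component of $\mathbf s^c$ on $G_t$. The function

$$H(x,\mathbf s)=\sum_t\sum_{i\in G_t}x_i\sum_{c=1}^h\max(0,\ s_i^c-\theta_t^c)$$

is continuous, and linear in $x$. In each block, at most $h(N-1)$ items have a positive coefficient, so the minimum of $H(\cdot,\mathbf s)$ is zero. For a minimizer $x$, every $i\in G_t$ with $x_i>0$ therefore satisfies $s_i^c\le\theta_t^c$ for all $c$.

For each list $c$, choose a block with maximal $\theta_t^c$, and let $\pi_c$ sort $\mathbf s^c$ with ties broken in favor of that block. The top $N$ ranks of $\pi_c$ contain no item of another block with $x_i>0$. Let $C$ be the set of items that appear in the top $N$ ranks of some $\pi_c$. There are $h+1$ blocks, so some block $G_t$ is chosen by no list, and $x$ vanishes on $C\cap G_t$.

Apply Lemma 4.1 with $d=hn$. Pass to a subsequence along which $\pi_1,\dots,\pi_h$ and $t$ are constant. The limit $x$ still vanishes on $C\cap G_t$. Perturbing the scores as in Step 3 of the proof of Theorem 4.2, we obtain a minimizing sequence for $\triangle_x$ whose score vectors have no ties and sort to $\pi_1,\dots,\pi_h$. Along this sequence, the top $K$ items of every decoded ranking $\sigma$ belong to $C$.

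By Lemma A.1 and the choice of $n$, every item of $C$ has expected utility at most $3\gamma W_t(\kappa_t)/A$ at the cutoff $\kappa_t$. The block $G_t$ has at least $K$ items, and their mean expected utility is $\gamma W_t(\kappa_t)/2$. Hence

$$R_{\kappa_t}(\triangle_x,\sigma)\le\frac{3\gamma}A\,W_t(\kappa_t)\,\Phi(\kappa_t),\qquad\overline R_{\kappa_t}(\triangle_x)\ge\frac\gamma2\,W_t(\kappa_t)\,\Phi(\kappa_t).$$

Calibration thus requires $\rho\ge A/6>\Phi(K)^{1/(2h)}/17$. □

### A.3 Proof of Theorem 5.3, Claim 2

*Proof* Let $A$ be the least power of two with $A\ge T^2$, and let $q$ be the largest integer with $2A^{2q}\le\Phi(K)$. Since $K/\log(1+K)\le\Phi(K)\le K$, we have

$$\log(q+2)=T-\log\log T+O(1).$$

Choose distinct items $i_0,\dots,i_q$, and let $E$ be the set of the others. As $n\ge2K^3$, we have $|E|\ge K^3$. Let

$$\triangle=\gamma\sum_{t=0}^qg_t^{-1/2}\,Q_{t,i_t}.$$

The normalizing constant satisfies $\gamma\ge1/2$, because $g_t^{-1/2}\le A^{-t}$.

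Let $\sigma$ be any permutation. Some item $i_t$ has rank at least $q+1$ in $\sigma$. Consider the cutoff $\kappa_t$, and let $V=\gamma W_t(\kappa_t)$ be the expected utility of $i_t$ at this cutoff. Then $\overline R_{\kappa_t}(\triangle)\ge V$, and $V\ge1/(6\sqrt K)$ by Lemma A.1.

We bound the contributions to $R_{\kappa_t}(\triangle,\sigma)$. The item $i_t$ contributes at most $V/\log(q+2)$. By Lemma A.1, the other items $i_{t'}$ contribute at most $6V/(A-1)$ in total. The items of $E$ contribute at most $K^2/|E|\le1/K\le6V/\sqrt K$. Therefore

$$\frac{R_{\kappa_t}(\triangle,\sigma)}{\overline R_{\kappa_t}(\triangle)}\le\frac1{\log(q+2)}+\frac6{A-1}+\frac6{\sqrt K}=\frac1{\log(q+2)}+O(T^{-2}).$$

Since $\sigma$ was arbitrary, $\rho_K^\star\ge\log(q+2)-O(1)=T-O(\log\log T)$. □
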